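# SCOUT-HEDGE: NEAR-CENTRALIZED REGRET FOR DISTRIBUTED NON-STOCHASTIC SEQUENCE PREDICTION ON EVERY CONNECTED NETWORK

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies expert assisted sequence prediction by a network of agents, each of which is told its own loss after every round. The loss sequence is arbitrary but fixed in advance, the horizon $T$ and the graph are known, and message length is unrestricted. We determine the minimax expected regret of the worst agent, up to logarithmic factors, for every connected graph and every communication period. With $N$ agents and $N$ experts, the proposed *Scout-Hedge* algorithm has regret $\tilde O(\sqrt{T+N})$ on every connected graph, using at most $N$ exchanges. Thus, for $T\ge N$, the topology affects the optimal regret by at most logarithmic factors. When each expert is observed by its own agent and communication is event-triggered, a second algorithm has regret $O(\sqrt{T\ln N}+D\ln N)$ on a graph of diameter $D$, with $O(N\ln^2N)$ messages over the whole horizon. For large $N$ and $T\ge\max\{N,D^2\ln N\}$, this number of messages is optimal up to a constant factor on every connected graph.

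## 1. INTRODUCTION

A forecaster that sees the losses of $N$ experts can predict an arbitrary sequence with regret $O(\sqrt{T\ln N})$ [1]. In a network this information is scattered, arrives late, and is costly to transmit. It is natural to ask how much of the centralized guarantee survives.

Sahu and Kar [2] posed this question for agents that each observe one expert. An agent hands weights for all the experts to a genie, which forms the prediction and reports the resulting loss. They state for their *Dist-Hedge* algorithm a regret bound that grows with the inverse spectral gap. On a path it is of order $N^{7/4}\sqrt{T\ln N}$. They leave open the case of a communication budget.

*Dist-Hedge* never uses the genie's report. We show that this one number per round nearly removes the effect of the network. Our results are the following.

- For every connected graph and communication period, the minimax regret of the worst agent is $\sqrt T+\rho$ up to logarithmic factors. Here $\rho$ is an explicit measure of ball growth, given in (2). With $N$ agents that communicate every round, $\rho\le\max\{\sqrt N,\sqrt T\}$. On a path with $T=N$, the regret is therefore $\tilde O(\sqrt T)$, although a message needs the whole horizon to cross the network.
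- With event-triggered communication and $T\ge D^2\ln N$, the regret $O(\sqrt{T\ln N})$ is attainable with $O(\ln^2N)$ messages on each link of a spanning tree. No agent has to monitor all the experts. A matching lower bound on the total number of messages holds for large $N$ and $T\ge N$.

Unlike *Dist-Hedge*, our algorithms are randomized. Their guarantees hold in expectation for every fixed sequence, and we claim nothing against adversaries that react to the predictions.

Flooding all losses and applying the delayed-feedback reduction of [3] gives regret $O(\sqrt{DT\ln N})$; see [4] for expert-dependent delays. The closest results that use the agents' own losses concern cooperative bandits. With $N$ agents, the regret averaged over agents is $\tilde O(N^{1/4}\sqrt T)$ on every connected graph [5]. An individual agent of degree $d$ can achieve $\tilde O(\sqrt{(1+N/d)T})$ [6]. Theorem 4.1 also applies to that model, and for $T\ge N$ it removes these polynomial factors for every agent. Communication bounds for other ways of distributing the losses appear in [7]–[9].

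We build on several known ideas. Paying for stale information with negative regret appears in [7]. Small pools of experts with a switching benchmark appear in [10]. Continued sampling of eliminated arms is used in [11], and exponential perturbations in [12]. The preprint [13] studies a single learner that subscribes to few experts at randomized thresholds. The tickets of our second algorithm are a device of the same kind.

Section 2 describes the model and a standard subroutine. Section 3 presents the two algorithms, Section 4 states and proves the main results, and Section 5 concludes.

**Notation.** The agents are the $M$ vertices of an undirected graph with hop distance $\mathrm{dist}$ and diameter $D$. The letters $c,C$ denote positive absolute constants, which we do not optimize. The symbol $\tilde O$ hides powers of
$$\lambda=\lceil4\ln(2MNT)\rceil .$$

## 2. ONLINE LEARNING: SEQUENCE PREDICTION WITH A GENIE

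There are $N\ge2$ experts and $T\ge2$ rounds. In round $t$, expert $i$ predicts $f_{i,t}\in\mathcal D$, the outcome is $y_t$, and the expert's loss is $\ell_{i,t}=l(f_{i,t},y_t)$.

**Assumption A1.** *The set $\mathcal D$ is convex. The loss $l$ takes values in $[0,1]$ and is convex in its first argument.*

**Assumption A2.** *The experts' predictions and the outcomes are fixed before the first round.*

In round $t$, agent $v$ submits a probability vector $w$. The genie predicts $\hat p_{v,t}=\sum_iw_if_{i,t}$ and tells the agent $l(\hat p_{v,t},y_t)$. An agent may also *own* one expert, whose loss it then observes. In [2], $M=N$ and agent $i$ owns expert $i$.

After a round, agents may send messages of any length to their neighbors. These arrive before the next round. All agents know the graph, $N$ and $T$. The regret of agent $v$ is
$$R_v=\mathbb E\sum_{t=1}^Tl(\hat p_{v,t},y_t)-\min_i\sum_{t=1}^T\ell_{i,t}.$$
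An agent *follows* an expert if it puts all its weight on that expert.

It is convenient to work with the gains $g_t(i)=1-\ell_{i,t}$ and their sums $G_t(i)=\sum_{s\le t}g_s(i)$. Let $i_t^*$ maximize $G_t$, and put $G_t^*=G_t(i_t^*)$. The *deficit* of expert $i$ is $d_t(i)=G_t^*-G_t(i)$.

Both algorithms use the following *selector* on $k$ options. It combines implicit exploration [14] with fixed share [15]. Its distribution $\pi_t$ is initially uniform. In round $t$ it draws $a_t\sim\pi_t$. An independent coin $c_t\in\{0,1\}$ of mean $q\ge1/2$ then decides whether it sees the loss $\ell_t(a_t)$. With parameters $0<\gamma\le1$ and $0\le\alpha\le1/2$, it sets
$$\tilde\ell_t(a)=\frac{c_t\mathbf 1\{a_t=a\}\ell_t(a)}{q\pi_t(a)+\gamma},\qquad \pi_{t+1}(a)=(1-\alpha)\frac{\pi_t(a)e^{-\gamma\tilde\ell_t(a)}}{W_t}+\frac\alpha k,$$
where $W_t=\sum_a\pi_t(a)e^{-\gamma\tilde\ell_t(a)}$. We need the following form of its standard guarantee.

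**Theorem 2.1.** *Suppose the losses $\ell_t(a)\in[0,1]$ are determined before $a_t$ and $c_t$ are drawn. Fix $0\le s\le L$, and suppose $\min_a\pi_{s+1}(a)\ge\mu$. For $z>0$, with probability at least $1-(k+1)e^{-z}$, every option $a$ and every $t\in[s,L]$ satisfy*
$$\sum_{u=s+1}^t\big(\ell_u(a_u)-\ell_u(a)\big)\le\frac{\ln(1/\mu)+2\alpha L+2z}{\gamma}+4\gamma kL.\tag{1}$$

*Proof:* Sums run over $s<u\le t$, and expectations are conditional on the past. Taking logarithms in the update and telescoping gives
$$-\sum\ln W_u\le\gamma\sum\tilde\ell_u(a)+\ln(1/\mu)+2\alpha L.$$

Put $y=\gamma\ell_u(a)/(q\pi_u(a))$. Since $y/(1+y)\le\ln(1+y)$, we have $e^{\gamma\tilde\ell_u(a)}\le1+c_u\mathbf 1\{a_u=a\}y$. Hence $\mathbb Ee^{\gamma\tilde\ell_u(a)}\le e^{\gamma\ell_u(a)}$.

Next, $\mathbb E\langle\pi_u,\tilde\ell_u\rangle\ge\langle\pi_u,\ell_u\rangle-k\gamma/q$ and $\mathbb E\langle\pi_u,\tilde\ell_u^2\rangle\le k/q$. Therefore $\mathbb EW_u\le1-\gamma\langle\pi_u,\ell_u\rangle+3\gamma^2k$. As $W_u\le1$,
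$$\mathbb E\big[W_ue^{\gamma\ell_u(a_u)}\big]\le\mathbb E\big[W_u+\gamma\ell_u(a_u)+\gamma^2\big]\le e^{4\gamma^2k}.$$

Apply the maximal inequality to the resulting $k+1$ nonnegative supermartingales. With the stated probability, for all $a$ and $t$,
$$\gamma\sum(\tilde\ell_u(a)-\ell_u(a))\le z,\qquad\sum(\gamma\ell_u(a_u)+\ln W_u)\le z+4\gamma^2kL.$$
Adding these two inequalities to the first gives (1). ∎

## 3. DISTRIBUTED SEQUENCE PREDICTION

**Assumption A3.** *The communication graph is connected.*

### Periodic communication: Scout-Hedge

Suppose messages may be exchanged only after rounds $b,2b,\dots$. The case $b=1$ imposes no restriction. Define
$$\mathcal B_v(r)=\{u:b\cdot\mathrm{dist}(u,v)\le r\},\qquad n_v(r)=|\mathcal B_v(r)|,$$
$$\rho=\max_v\ \max_{1\le r\le T}\ \min\Big\{r,\sqrt{Nr/n_v(r)}\Big\},\tag{2}$$
where $r$ is an integer. Agents forward everything they know. So by the end of round $t$, agent $v$ has the records up to round $s$ of all agents in $\mathcal B_v(t-s)$.

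Let $\theta=\sqrt T+\rho$. For the *levels* $j=0,\dots,\lceil\log_2T\rceil$, set
$$x_j=\frac{4^{-j-1}}N,\qquad\Delta_j=16\cdot2^j\lambda^{3/2}\theta,\qquad S_j=8\lambda\Delta_j,\qquad\Gamma_j=27S_j.$$
Level $j$ estimates cumulative gains to within $\Delta_j$, and discards experts whose deficit is certified to be at least $\Gamma_j$. Each agent $v$ keeps decreasing lists $A_{j,t}$ of experts, where $A_{j,0}$ contains all of them. It performs the following steps with its own independent randomness.

*1. Scouting.* In round $t$, the agent draws each pair $(j,i)$ with probability $x_j$, and draws no pair with the remaining probability $1-X$. Here $X=\sum_jNx_j\le1/3$. If it draws $(j,i)$ and $i\in A_{j,t-1}$, it follows expert $i$ and records $g_t(i)$. In all other cases it follows the selector of Step 4.

*2. Estimation.* After round $t$ and any exchange, the agent deletes from each list the experts that it knows another agent has deleted at that level. For the remaining pairs it computes
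$$\hat G_{j,t}(i)=\sum_{s\ge1:\ t-s>2^j\theta}\ \ \sum_{u\in\mathcal B_v(t-s)}\frac{\mathbf 1\{u\text{ drew }(j,i)\text{ in round }s\}\,g_s(i)}{x_j\,n_v(t-s)}.\tag{3}$$
Every gain needed here was recorded, since otherwise $v$ would have heard of a deletion. The agent then deletes $i$ from level $j$ if some pair $(j',i')$ for which (3) was just computed satisfies
$$\big(\hat G_{j',t}(i')-\Delta_{j'}\big)-\big(\hat G_{j,t}(i)+\Delta_j\big)\ge\Gamma_j.\tag{4}$$
The resulting lists are the $A_{j,t}$.

*3. Pools.* This step is run separately at each level, and we omit the index $j$. At the outset the agent draws independent exponential variables $\xi_i$ of mean $4\Delta$. Starting from $H_0=\hat G_0=0$ and $H_0^*=0$, it computes for $i\in A_t$
$$\tilde H_t(i)=H_{t-1}(i)+\hat G_t(i)-\hat G_{t-1}(i),\qquad H_t^*=\max_{i\in A_t}\tilde H_t(i),$$
$$H_t(i)=\max\{\tilde H_t(i),\,H_t^*-S\}.$$
The *key* of $i$ is $K_t(i)=H_t(i)+\xi_i$, and $K_t^*$ is the largest key. The *pool* is
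$$P_t=\{i\in A_t:K_t(i)\ge K_t^*-4\Delta\}.$$

*4. Selection.* Each level has $3\lambda$ slots, which hold the members of $P_{t-1}$ during round $t$. An expert keeps its slot while it stays in the pool. Any overflow is ignored, and empty slots stand for expert 1. One selector chooses among all $k\le3\lambda^2$ slots, with $\alpha=1/T$ and $\gamma=(\lambda T)^{-1/2}$. It draws a slot every round, and receives feedback exactly when Step 1 draws no pair.

An expert enters a pool while its key is still well below the largest key. This margin pays for the estimation error and for the selector's switch, so these errors do not accumulate.

### Event-triggered communication: Signal-Hedge

Now let $M=N$, let agent $i$ own expert $i$, and allow messages after any round. If all agents follow the same expert, the genie gives all of them the same number. Each owner can then compare its expert with a common reference without communicating.

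Fix a rooted spanning tree of depth at most $D$. Let $\varepsilon=10^{-4}$ and $m=\lceil\kappa e^{3+\varepsilon}\rceil$. The absolute constants $\kappa$ and $C_0$ are chosen in Section 4. Phase $j\ge1$ has scale and time limit
$$\sigma_j=C_0\Big(D+\sqrt{T/\ln N}\Big)\Big(1+\frac1{4000\ln N}\Big)^{j-1},\qquad L_j=\big\lceil(\sigma_j/C_0)^2\big\rceil.$$
A phase with parameters $\sigma,L$ that begins after round $s$ proceeds as follows.

*1. Synchronization.* For $2D$ rounds everyone follows expert 1. Meanwhile the root collects the gains $G_s(i)$ and computes the Hedge weights $p(i)\propto e^{G_s(i)/\sigma}$. It broadcasts $p$, two independent draws $I,I'$ from $p$, and the random numbers used in Step 2. Local time then starts at $t=0$. We write $U_t(i)$ for the gain of expert $i$ in the first $t$ local rounds.

*2. Prediction.* Each round is, with probability $\varepsilon$, a *calibration round*, in which everyone follows $I$. Otherwise everyone follows a common selector with $\alpha=0$, $\gamma=L^{-1/2}$ and $q=1-\varepsilon$. Its initial options are $I$ and $I'$. Agent $i$ can compute
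$$F_t=\frac1\varepsilon\times(\text{gain of }I\text{ in calibration rounds up to }t),\qquad Z_t(i)=\frac{U_t(i)-F_t}\sigma.$$

*3. Announcements.* Agent $i$ draws *tickets*, the points of a Poisson process of rate $\kappa p(i)$ on $(0,\infty)$. A ticket at $x$ has *base* $a=\ln\max\{x,1\}$. It becomes *due* when first $Z_t(i)\ge a$. For each ticket, the owner announces the first times at which $Z_t(i)$ is at least $a$, $a+3-\varepsilon$ and $a+3.05$. The owner of $I'$ also announces the first time that $Z_t(I')\le-3/2$, and the first time that $Z_t(I')\ge2$.

*4. Execution.* Announcements travel to the root. Each agent, including the root, passes on only the two special announcements and those of the first $m$ tickets it hears of. The root broadcasts each of these, and $D$ rounds later everyone *executes* it: the expert is added to the options and the selector is restarted. Once the root has heard of $m$ tickets, it ends the phase in the same way. The phase ends at local time $L$ at the latest.

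After the first phase $j$ with $\sigma_{j+1}\ge\sqrt{2TN\ln N}$, communication stops. Each agent then runs Exp3, whose expected regret on a fixed sequence of length at most $T$ is at most $\sqrt{2TN\ln N}$ [16, Theorem 3.1].

## 4. MAIN RESULTS

The first two results determine the regret under periodic communication.

**Theorem 4.1.** *Let Assumptions A1–A3 hold. For every period $b\ge1$, every agent running* Scout-Hedge *satisfies*
$$R_v\le C\lambda^{5/2}\big(\sqrt T+\rho\big)\le C\lambda^{5/2}\Big(\sqrt T+\sqrt{NT/M}+\sqrt{Nb}\Big).\tag{5}$$
*No agent needs to own an expert.*

*Proof:* Connectivity gives $n_v(r)\ge\min\{M,r/b\}$, which yields the second inequality. For the first, fix $v$. Let $B_t$ be the total gain of the slots drawn by its selector in rounds $1,\dots,t$, whether or not they were followed.

**Step 1: a good event.** We claim that the following hold together with probability $1-O(1/T)$.

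(a) For all agents and all $j,t,i$, the sum (3) is within $\Delta_j$ of $G_t(i)$.

(b) At every level of agent $v$, all $\xi_i<S_j-4\Delta_j$, and every pool has at most $3\lambda$ members.

(c) On every interval of rounds, $B$ increases by at least the gain of any fixed slot minus $\Delta_0$.

For (a), regard (3) as defined for all pairs, deleted or not. It is a sum of independent variables, and its mean is within $2^{j+1}\theta$ of $G_t(i)$. Each lag $r=t-s$ in the sum exceeds $\rho$, so (2) gives $Nr/n_v(r)\le\theta^2$. Hence
$$\frac1{x_jn_v(r)}\le\frac{4^{j+1}\theta^2}r.$$
The summands are therefore at most $a=2^{j+2}\theta$, and the total variance is at most $V=4^{j+1}\theta^2\lambda$. By Bernstein's inequality, the deviation from the mean exceeds $\sqrt{2V\lambda}+a\lambda$ with probability at most $2e^{-\lambda}$. Otherwise the total error is at most $9\cdot2^j\theta\lambda\le\Delta_j$.

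For (b), each $\xi_i$ is at least $4\lambda\Delta_j$ with probability $e^{-\lambda}$. The lists and the values $H_t(i)$ depend only on the scouting draws, so they are independent of the $\xi_i$. Condition on them, on which experts have the $3\lambda$ largest keys, and on the value $y$ of the next key, if there is one. By memorylessness, each of these $3\lambda$ keys independently exceeds $y+4\Delta_j$ with probability at least $1/e$. The pool overflows only if none does, which has probability at most $(1-1/e)^{3\lambda}\le e^{-\lambda}$.

For (c), apply Theorem 2.1 to each starting time, with $L=T$, $\mu=1/(kT)$ and $z=\lambda$. The right side of (1) is at most $16\lambda^{3/2}\sqrt T\le\Delta_0$.

Since $e^{-\lambda}\le(2MNT)^{-4}$, a union bound proves the claim. We work on this event until the final expectation.

**Step 2: coarse estimates suffice.** We show that, for every level $j$,
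$$B_t-B_s\ge G_t(i)-G_s(i)-3S_j\qquad(s\le t,\ i\in A_{j,t}).\tag{6}$$
Omit the index $j$. Define the corrected key $\bar K_t(i)=K_t(i)-\hat G_t(i)+G_t(i)$, which is within $\Delta$ of $K_t(i)$.

If $H_t(i)\ne\tilde H_t(i)$, then $K_t(i)=H_t^*-S+\xi_i<K_t^*-4\Delta$, so $i\notin P_t$. Consequently
$$\bar K_t(i)-\bar K_{t-1}(i)=g_t(i)\qquad(i\in P_t).\tag{7}$$

Fix $s$. We prove by induction on $t\ge s$ that
$$B_t-B_s\ge\bar K_t(i)-K_s^*-2\Delta\qquad(i\in P_t).\tag{8}$$
Let $u\ge s$ be minimal such that $i$ belongs to all of $P_u,\dots,P_t$. Expert $i$ holds one slot during rounds $u+1,\dots,t$. By (c) and (7),
$$B_t-B_u\ge\bar K_t(i)-\bar K_u(i)-\Delta.\tag{9}$$
If $u=s$, then (8) follows from $\bar K_s(i)\le K_s^*+\Delta$.

If $u>s$, then $i\in A_{u-1}\setminus P_{u-1}$. The expert $i'$ with the largest key at time $u-1$ therefore satisfies
$$\bar K_{u-1}(i')\ge\bar K_{u-1}(i)+2\Delta\ge\bar K_u(i)+\Delta.$$
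The induction hypothesis for $i'$, with $B_u\ge B_{u-1}$, gives $B_u-B_s\ge\bar K_u(i)-K_s^*-\Delta$. Adding (9) proves (8).

Applying (8) to the largest key and using (b), we obtain
$$B_t-B_s\ge K_t^*-K_s^*-3\Delta\ge H_t^*-H_s^*-S.$$
For any $i\in A_t$ we also have
$$H_t^*\ge H_s(i)+\hat G_t(i)-\hat G_s(i)\ge H_s^*-S+G_t(i)-G_s(i)-2\Delta.$$
These two inequalities give (6).

**Step 3: one level keeps every leader.** Let
$$\beta=\max_{s\le t\le T}d_s(i_t^*)$$
be the largest deficit from which an expert recovers to take the lead. Let $j^*$ be the first level with $\Gamma_{j^*}>\beta$. It exists because the last $\Gamma_j$ exceeds $T$. Writing $S^*=S_{j^*}$, we have
$$27S^*\le\Gamma_0+2\beta.\tag{10}$$

By (a) and (4), an expert is deleted from level $j$ only after its deficit has reached $\Gamma_j$. Hence $i_t^*\in A_{j^*,t}$ for every $t$. This has three consequences.

First, take $s\le t$ attaining $\beta$. Apply (6) at level $j^*$ to $i_s^*$ on $(0,s]$, to $i_t^*$ on $(s,t]$, and to $i_T^*$ on $(t,T]$. Summing gives
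$$B_T\ge G_T^*+\beta-9S^*.\tag{11}$$
Second, applying (6) to $i_T^*$ on $(t,T]$ gives, for every $t$,
$$B_t-G_t^*\le B_T-G_T^*+3S^*.\tag{12}$$
Third, any $i\in A_{j,t-1}$ with $t>1$ survived the test (4) against $(j^*,i_{t-1}^*)$. Deficits start at zero and grow by at most one per round. Thus
$$d_t(i)\le\Gamma_j+2\Delta_j+2\Delta_{j^*}+1\le2\Gamma_j+S^*\qquad(i\in A_{j,t-1}).\tag{13}$$

**Step 4: the cost of scouting.** Let $T_{ji}$ be the last round $t\le T$ with $i\in A_{j,t-1}$. Averaging over the scouting draw in each round shows that the agent's expected total gain is the expectation of the nonnegative variable
$$Q=B_T-\sum_{j,i}x_j\big(B_{T_{ji}}-G_{T_{ji}}(i)\big).$$
Note that $2\sum_jNx_j\Gamma_j\le\Gamma_0$. On the good event, (12) and (13), followed by (11) and (10), give
$$Q-G_T^*\ge(1-X)(B_T-G_T^*)-4XS^*-\Gamma_0\ge\tfrac23\beta-9S^*-\Gamma_0\ge-\tfrac43\Gamma_0.$$
The complementary event contributes $O(1)$ to the regret. This proves (5). ∎

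**Theorem 4.2.** *Consider the absolute loss on $\mathcal D=[0,1]$. For every connected graph, every period $b$ and every randomized protocol, some agent $v$ and some fixed sequence satisfy*
$$R_v\ge c\big(\sqrt T+\rho/\sqrt\lambda\big).$$

*Proof:* Take $y_t=0$ and $f_{i,t}=\ell_{i,t}$, so that the genie returns $\langle w,\ell_t\rangle$. Independent fair binary losses give regret at least $c\sqrt T$, by Khintchine's inequality.

Let $(v,r)$ attain (2), and put $n=n_v(r)$. If $n>N/2$ or $N<8$, then $\rho\le\sqrt{8T}$ and we are done. Otherwise, let $\mathcal V$ be the set of experts with no owner in $\mathcal B_v(r)$. Its size is $N'\ge N/2\ge4$. Put
$$\nu=\frac1{8\sqrt\lambda},\qquad\delta=\frac\nu2\min\Big\{1,\sqrt{N'/(rn)}\Big\}.$$
Start with all losses equal to $1/2$. In each of the first $r$ rounds, add independent $\mathcal N(0,\nu^2)$ noise to the experts in $\mathcal V$. In the same rounds, subtract $\delta$ from the loss of one uniformly chosen $I\in\mathcal V$.

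Clipping these losses to $[0,1]$ changes the sequence with probability at most $1/T$, and changes each mean by at most $1/T$. It therefore costs $O(1)$ in the bound below. We analyze the unclipped losses, extending the protocol to them arbitrarily.

Fix the protocol's randomness. The weights of $v$ up to round $r$ depend only on those genie answers that can reach $v$ before round $r$. Each round has at most $n$ such answers, and their weight vectors are determined by the earlier such answers. Let $\Pi_t$ be the orthogonal projection in $\mathbb R^{\mathcal V}$ onto the span of the restrictions of these vectors in round $t$.

Let $\mathbb P_i$ be the law of these answers when $I=i$, and $\mathbb P_0$ their law when $\delta=0$. The chain rule gives
$$\frac1{N'}\sum_{i\in\mathcal V}\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac{\delta^2}{2\nu^2N'}\,\mathbb E_0\sum_{t\le r}\mathrm{tr}\,\Pi_t\le\frac{\delta^2rn}{2\nu^2N'}\le\frac18.$$
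By Pinsker's and Jensen's inequalities, the expected weight that $v$ puts on $I$ in each of these rounds is at most $1/N'+1/4\le1/2$. Its regret is thus at least $\delta r/2-O(1)$, and $\delta r\ge c\rho/\sqrt\lambda$. Combining this with the bound $c\sqrt T$ proves the theorem. ∎

For $M=N$ and $b=\lceil T/N\rceil$, Theorem 4.1 gives regret $\tilde O(\sqrt{T+N})$ with at most $N$ exchanges. For $M=N$ and $b=1$, the two theorems give the rate $\sqrt T+\min\{T,\sqrt N\}$ on a path. On a cubic grid of fixed dimension $d$ they give $\sqrt T+\min\{T,N^{1/(d+1)}\}$. Both rates hold up to logarithmic factors, and in both the network term is polynomially smaller than the diameter.

For long horizons, the next result removes the extra logarithms and almost all of the communication.

**Theorem 4.3.** *Let Assumptions A1–A3 hold, let $M=N$, and let agent $i$ own expert $i$. On every run,* Signal-Hedge *sends at most $C\ln^2N$ messages over each link of its spanning tree, and none over other links. Every agent satisfies*
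$$R_v\le C\big(\sqrt{T\ln N}+D\ln N\big).$$

*Proof:* There are $O(\ln^2N)$ phases, and each uses every tree link $O(m)$ times. This proves the message bound.

For the regret, extend the sequence beyond $T$ by zero gains, so that the last phase can finish. Define the potential
$$\Phi(s,\sigma)=\sigma\ln\sum_ie^{G_s(i)/\sigma}.$$
Condition on the history before a phase, and let $\tau\le L$ be its local ending time. We show that
$$\mathbb E\big[\text{gain in the phase}-\text{increase of }\Phi(\cdot,\sigma)\big]\ge\sigma\Big(\frac1{200}-4\,\mathbb P(\tau=L)\Big).\tag{14}$$
The processes $U,F,Z$ are regarded as defined up to time $L$, even if the phase ends earlier.

**Step 1: delivery and errors.** An agent blocks an announcement only after passing on $m$ tickets, and then the root also hears of $m$ tickets. So an announcement raised at time $t$ is executed by time $t+2D$, unless the phase has ended by then. Likewise, if $m$ tickets are due at time $t$, then $\tau\le t+2D$.

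Define $F'$ like $F$, with $I'$ in place of $I$. Let
$$\mathcal E=\max_{t\le L}|F_t-U_t(I)|+\max_{t\le L}|F_t'-U_t(I')|+4D+1+\mathcal E_{\rm sel}.$$
Here $\mathcal E_{\rm sel}$ sums, over the at most $3m+3$ runs of the selector, the largest regret on an initial segment of the run. Doob's inequality and integration of the tail bound (1) give $\mathbb E\mathcal E=O(\sqrt L+D)$, with a constant depending only on $m$ and $\varepsilon$. Once $\kappa$ is fixed, we choose $C_0$ so that $\mathbb E\mathcal E\le\varepsilon^2\sigma$.

Let $Y$ be the largest $y\in\{3-\varepsilon,\,3.05\}$ for which some expert $i$ has announcements raised at times $u<w\le\tau$ with $Z_w(i)-Z_u(i)\ge y-1/\sigma$. Put $Y=0$ if there is no such $y$.

Since $Z$ rises by at most $1/\sigma$ per round, $w-u>2D$, and the first of these announcements is executed before time $w$. Compare the selector with $i$ from that execution until the second execution or the end of the phase. Compare it with $I$ at all other times. The total gain $B_\tau$ of its draws then satisfies $B_\tau\ge U_\tau(I)+\sigma Y-2\mathcal E$. By optional stopping, the expected gain in the phase is at least
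$$\mathbb E[\varepsilon U_\tau(I)+(1-\varepsilon)B_\tau]\ge\mathbb EU_\tau(I)+\sigma(\mathbb EY-4\varepsilon)-2\,\mathbb E\mathcal E.\tag{15}$$

**Step 2: the potential.** Let $Z_t^*(i)=\max_{u\le t}Z_u(i)$ and $\Lambda_t=\sum_ip(i)e^{Z_t^*(i)}$. Given $I$ and the calibration coins, the numbers of due tickets can be represented as the values of a rate-$\kappa$ Poisson counting process at the points $\Lambda_t$. Let $\zeta$ be its $m$-th arrival.

As $\kappa\to\infty$, $\zeta$ tends to $e^{3+\varepsilon}$ in $L^1$. Fix $\kappa$ so that
$$\mathbb P(\zeta\le e^3)\le\varepsilon,\qquad\mathbb E\ln\max\{1,\zeta\}\le3+2\varepsilon,\qquad e^{-\kappa\varepsilon}\le\varepsilon.$$
Step 1 gives $\Lambda_\tau\le e^{(2D+1)/\sigma}\max\{1,\zeta\}$. The potential increases by at most $2D+F_\tau+\sigma\ln\Lambda_\tau$. Its expected increase is therefore at most
$$\mathbb EU_\tau(I)+(3+2\varepsilon)\sigma+\mathbb E\mathcal E.\tag{16}$$

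**Step 3: the tickets nearly match the potential.** Let $t_1$ be the first $t\le L$ with $\Lambda_t\ge e^3$, or $\infty$ if there is none. Put $\eta=\mathbb P(t_1=\infty)$. If $\zeta>e^3$, then $\tau\ge\min\{t_1,L\}$. Hence $\eta\le\mathbb P(\tau=L)+\varepsilon$.

Condition on $I$ and the coins, and suppose $t_1\le L$. For $y>0$, the number of tickets whose base $a$ satisfies $a+y\le Z_{t_1}^*(i)$ is Poisson with mean $\kappa\mu(y)$, where
$$\mu(y)=\sum_{i:\,Z_{t_1}^*(i)\ge y}p(i)e^{Z_{t_1}^*(i)-y}\ge e^{3-y}-\sum_{i:\,Z_{t_1}^*(i)<y}p(i)e^{Z_{t_1}^*(i)-y}.$$
In particular, $\mu(3-\varepsilon)\ge e^\varepsilon-1\ge\varepsilon$.

Let $E_1$ be the event that $t_1\le L$ and $p\{i:Z_{t_1}^*(i)<2\}\ge1/8$. On $E_1$,
$$\mu(3.05)\ge e^{-0.05}-\tfrac78-\tfrac18e^{-1.05}>\varepsilon.$$
In each of these two cases, a suitable ticket exists except with probability at most $\varepsilon$.

**Step 4: a strict gain.** Let $u_2$ be the first time that $U_t(I')-F_t\ge2\sigma$. Let $u_1$ be the first time that $U_t(I)-F_t'\ge2\sigma$. Since $I'$ is an independent draw from $p$, the event $E=\{u_2\le t_1\le L\}$ has probability at least $\frac78(1-\eta-\mathbb P(E_1))$.

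Let $E'$ be the same event with $I$ and $I'$ exchanged. This exchange preserves the joint law, fixes $E\cap E'$, and swaps $u_1$ with $u_2$. So $E_2=E\cap\{u_1\le u_2\}$ satisfies
$$\mathbb P(E_2)\ge\tfrac12\mathbb P(E\cap E')\ge\mathbb P(E)-\tfrac12\ge\tfrac38-\eta-\mathbb P(E_1).$$
It follows that $\mathbb P(E_1\cup E_2)\ge3/16-\eta/2$.

On $E_2\cap\{\mathcal E\le\varepsilon\sigma\}$ we have $Z_{u_1}(I')\le-2+\varepsilon$. The two special announcements are then raised in the stated order by time $t_1$, and $Z(I')$ rises by at least $3.5$ between them.

Now discard the two ticket failures and the events $\{\zeta\le e^3\}$ and $\{\mathcal E>\varepsilon\sigma\}$. Their total probability is at most $4\varepsilon$. On the remainder, $Y\ge3-\varepsilon$ whenever $t_1\le L$, and $Y=3.05$ on $E_1\cup E_2$. Thus
$$\mathbb EY\ge(3-\varepsilon)(1-\eta)+0.05\Big(\frac3{16}-\frac\eta2\Big)-13\varepsilon\ge3.009-4\eta-14\varepsilon.$$
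By (15) and (16), the left side of (14) is at least $\sigma(0.009-25\varepsilon-4\,\mathbb P(\tau=L))$. This proves (14).

**Step 5: summing over phases.** Let $J$ be the number of phases started. We have $G_s^*\le\Phi(s,\sigma)$, $\Phi(0,\sigma_1)=\sigma_1\ln N$ and $\partial\Phi/\partial\sigma\le\ln N$. Passing from $\sigma_j$ to $\sigma_{j+1}$ therefore raises the potential by at most $\sigma_j/4000$. If Exp3 is used, it costs at most $\sigma_{J+1}$. By (14),
$$R_v\le\sigma_1\ln N+\mathbb E\Big[-\frac{19}{4000}\sum_{j\le J}\sigma_j+4\sum_{j\le J}\sigma_j\mathbf 1\{\tau_j=L_j\}+\sigma_{J+1}\Big].$$
The first term in the brackets equals $-19(\sigma_{J+1}-\sigma_1)\ln N$. All phases but the last lie within the horizon, and $\sigma_j\le C_0^2L_j/\sigma_1$. So the second term is at most $4\sigma_J+4C_0^2T/\sigma_1$. As $19\ln N>5$, we conclude that
$$R_v\le20\,\sigma_1\ln N+4C_0^2T/\sigma_1,$$
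which has the stated order. ∎

The last result shows that the number of messages cannot be reduced, even if a much larger regret is accepted.

**Theorem 4.4.** *Consider the absolute loss on $[0,1]$ and any graph on $N$ agents, where agent $i$ owns expert $i$. Let $N$ be sufficiently large and $T\ge N$. If a protocol guarantees $R_v\le N^{1/4}\sqrt T$ for all agents and all fixed sequences, then on some sequence it sends at least $cN\ln^2N$ messages in expectation.*

*Proof:* Again take $y_t=0$ and $f_{i,t}=\ell_{i,t}$. Fix a set $\mathcal V$ of $N'=\lceil N/2\rceil$ experts, and give all other experts loss 1. Put
$$h=\Big\lfloor\frac{\log_2N}{16}\Big\rfloor,\qquad r=\Big\lfloor\frac T{h^22^h}\Big\rfloor,\qquad\delta_j=\frac{2^{j-2h}}5\sqrt{\frac N{hr}},\qquad s_j=\frac{\delta_jr}6$$
for $1\le j\le h$. For large $N$ we have $\delta_j\le1/2$ and $hs_1\ge\sqrt{NT}/(15\cdot8^h)\ge10N^{1/4}\sqrt T$.

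There are $h$ stages. Each has $2^h$ windows, and each window has $h$ blocks of $r$ rounds. Independently for each window, choose a uniform $I\in\mathcal V$ and a geometric variable $\chi\ge1$ of parameter $1/2$. Expert $I$ is *active* during the first $\min\{\chi,h\}$ blocks of the window.

Let $\omega_t$ be independent and uniform on $[0,1]$. Experts in $\mathcal V$ have loss $\omega_t$, except that an active expert in stage $j$ has loss $\omega_t-\delta_j\omega_t(1-\omega_t)$. We call the amount by which a loss is below $\omega_t$ an *advantage*. An active block gives its expert expected advantage $s_j$. With probability at least $1-e^{-2}$, some window of stage $j$ has $h$ active blocks. So the best expert has expected advantage at least $0.85hs_j$.

Fix an agent $v\notin\mathcal V$ and a window of stage $j$, and condition on the earlier history. First imagine that no message arrives and that $I$ stays active throughout the window. A genie answer then reveals at most
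$$\omega_t-\delta_jw_I'\,\omega_t(1-\omega_t),$$
where $w'$ is the agent's weight vector normalized on $\mathcal V$.

For $\psi(x)=x-ax(1-x)$ with $0\le a\le1/2$, the divergence of the uniform law from the law of $\psi(\omega_t)$ is
$$\int_0^1\psi'\ln\psi'\le\int_0^1(\psi'-1)^2=a^2/3.$$
The chain rule and Pinsker's inequality, as in Theorem 4.2, bound the expected weight on $I$ in each round by
$$\frac1{N'}+\delta_j\sqrt{\frac{hr}{6N'}}\le\frac{2^{-h}}4.$$

The real agent behaves like this imagined one while $I$ is active and no message has arrived in the window. Over the whole stage, such rounds give it expected advantage at most $hs_j/4$. After the first message of a window, memorylessness bounds the expected number of remaining active rounds by $2r$. These are worth at most $2s_j$.

Let $k_j$ be the expected number of messages that $v$ receives in stage $j$. Apply the regret guarantee to the instance in which no expert is active after stage $j$. By causality, $k_1,\dots,k_j$ are unchanged. We obtain
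$$0.85hs_j-\sum_{i\le j}\Big(\frac{hs_i}4+2s_ik_i\Big)\le\frac{hs_1}{10}.$$
Since $s_i=2^{i-j}s_j$, this gives $\sum_{i\le j}2^{i-j}k_i\ge h/8$. Summing over $j$ yields $\sum_ik_i\ge h^2/16$.

This bound holds for all $\lfloor N/2\rfloor$ agents outside $\mathcal V$ under the same random sequence. Summing over these agents and fixing a realization proves the theorem. ∎

## 5. CONCLUSION

For fixed loss sequences and agents that learn their own losses, we have determined the minimax expected regret of the worst agent on every connected graph, up to logarithmic factors. It is governed by the growth of balls. With $N$ agents and $T\ge N$, it matches the centralized rate up to such factors. When also $T\ge D^2\ln N$, $N$ is large and each expert has its own agent, $\Theta(N\ln^2N)$ event-triggered messages are necessary and sufficient for regret $O(\sqrt{T\ln N})$. Closing the logarithmic gap between Theorems 4.1 and 4.2 remains open, as does finding the optimal number of event-triggered messages for shorter horizons.
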